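\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\FF}{\mathcal F}
\newcommand{\Sol}{\mathcal P}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ow}{\overline w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bw}{\mathbf w}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
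\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Stochastic inertial primal-dual algorithms\\ beyond summable variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rosasco, Villa and V\~u proved that a stochastic inertial forward-backward method for $0\in Aw+Bw$, with step-sizes bounded from below, converges almost surely when the variances are summable. We show that the two strong convergence statements of their theorem do not need this assumption, and we find the threshold that replaces it. The values $Bw_n$ converge almost surely if the $p$th moments of the noise are summable for some $p<4$, or if the noise tends to zero and has variance $o(1/(\sqrt n\log\log n))$. Neither the exponent $4$ nor the iterated logarithm can be improved. In mean square, we determine the worst-case error up to a constant factor for every sequence of variances and biases. The inertial parameters need not be summable and the iterates need not be bounded. For primal-dual methods with a uniformly convex smooth term, the primal iterates converge strongly under the same conditions.
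\end{abstract}

\section{Introduction}
Learning with structured penalties leads to objectives made of a smooth risk and of nonsmooth terms composed with linear operators. Primal-dual splitting handles these terms one at a time. Many such schemes are forward-backward iterations, in a suitable metric on a product space, for an inclusion $0\in Aw+Bw$ with $A$ maximally monotone and $B$ cocoercive \cite{Con13,Vu13}. The metric depends on the step-sizes, so one wants to keep them away from zero even when $B$ is only known through samples.

Rosasco, Villa and V\~u \cite[Theorem 3.2]{RVV} analyzed a stochastic inertial version of this iteration. They obtained three almost sure conclusions: the iterates $w_n$ converge weakly to a solution $\ow$, the values $Bw_n$ converge strongly to $B\ow$, and $w_n$ converges strongly if $B$ is uniformly monotone at $\ow$. The second conclusion matters most for primal-dual methods. There $B$ is not uniformly monotone, and strong convergence of the primal variable is deduced from that of $Bw_n$. The main assumption is that the conditional variances of the noise are summable. A random walk shows that this is needed for the first conclusion.

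In this paper we ask how much noise the other two conclusions tolerate. Without summability the iterates can be unbounded, and the usual quasi-Fej\'er argument is not available. Our answer has three parts. 1) $Bw_n\to B\ow$ almost surely for variances as large as $o(1/(\sqrt n\log\log n))$, provided the noise tends to zero, and for biases as large as $o(n^{-3/4})$. 2) These thresholds are exact, already for a primal-dual method applied to a linearly constrained least squares problem. 3) An explicit bound on the mean square error is sharp up to a constant for every sequence of noise levels, and gives a necessary and sufficient condition for convergence. The results hold for a range of non-summable and non-monotone inertial parameters, and they contain the theorem of \cite{RVV}.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:fb} states the main results and compares them with earlier work. Primal-dual schemes are treated in Section~\ref{sec:pd}, and Section~\ref{sec:ex} describes the examples behind the lower bounds. All proofs are in the Appendix.

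\section{Setting}\label{sec:setting}
All Hilbert spaces are real and separable, and $\NN=\{0,1,\dots\}$. Let $F\colon\HH\to\RR$ be convex with a $1/\beta$-Lipschitz gradient. Let $f$ on $\HH$ and $g$ on $\GG$ be proper, convex and lower semicontinuous, and let $D\colon\HH\to\GG$ be linear and bounded. Our model problem is
\begin{equation}\label{e:prob}
\underset{w\in\HH}{\text{minimize}}\quad F(w)+f(w)+g(Dw).
\end{equation}
Sums $\sum_jg_j(D_jw)$, such as fused lasso or group lasso penalties, are obtained by taking for $\GG$ a product space.

\subsection{Mini-batch gradients}\label{sec:batch}
In learning, $F(w)=\E[\ell(\xi,w)]$ for a loss $\ell$, and at step $n$ one estimates $\nabla F(w)=\E[\nabla_w\ell(\xi,w)]$ by an average over $m_n$ fresh independent samples. Suppose that $\nabla_w\ell(\xi,w)-\nabla F(w)$ is uniformly bounded. This is the case for the logistic loss with bounded inputs, with or without a ridge term. For each $p\ge2$, the $p$th moment of the estimation error is then $O(m_n^{-p/2})$. Summing the variances calls for $\sum_n1/m_n<+\infty$, which excludes even linear growth of the batches.

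\subsection{From Problem \eqref{e:prob} to monotone inclusions}
On $\HH\times\GG$ define
\begin{equation}\label{e:AB}
A(w,v)=(\partial f(w)+D^*v)\times(\partial g^*(v)-Dw),\qquad B(w,v)=(\nabla F(w),0).
\end{equation}
Then $A$ is maximally monotone, $B$ is $\beta$-cocoercive, and the first component of any zero of $A+B$ solves \eqref{e:prob}. We refer to \cite{BC} for these and other standard facts. Thus \eqref{e:prob} leads to the following problem.

\begin{problem}\label{problem}
Let $\KK$ be a Hilbert space, let $A\colon\KK\to2^\KK$ be maximally monotone, and let $B\colon\KK\to\KK$ satisfy $\scal{x-y}{Bx-By}\ge\beta\|Bx-By\|^2$ for some $\beta>0$ and all $x,y$. Find a point of $\Sol=\{w:0\in Aw+Bw\}$, which is assumed nonempty.
\end{problem}

The vector $B\ow$ is the same for all $\ow\in\Sol$. Up to sign, it is the solution of the dual problem of \cite{AT96}. We say that $B$ is \emph{uniformly monotone at} $\ow$ if $\scal{x-\ow}{Bx-B\ow}\ge\phi(\|x-\ow\|)$ for all $x$, where $\phi$ is increasing and vanishes only at $0$.

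\section{Stochastic inertial forward-backward splitting with non-summable errors}\label{sec:fb}
We study the iteration of \cite{RVV}, with the error split into a centered noise $e_n$ and a bias $b_n$.

\begin{algorithm}\label{algo}
In Problem~\ref{problem}, let $U\colon\KK\to\KK$ be bounded, self-adjoint and strongly positive. Let $\beta_U>0$ satisfy
\begin{equation}\label{e:betaU}
(\forall x,y\in\KK)\quad\scal{x-y}{Bx-By}\ge\beta_U\scal{Bx-By}{U(Bx-By)};
\end{equation}
the value $\beta/\|U\|$ is always admissible. Take deterministic sequences $(\gamma_n)$ in $[\underline\gamma,\overline\gamma]\subset\left]0,+\infty\right[$ and $(\alpha_n)$ in $[0,\alpha]\subset\left[0,1\right[$, where
\begin{equation}\label{e:par}
\overline\gamma\,(1-\theta)^2<2\beta_U(1-3\theta),\qquad
\theta=\frac{\alpha\overline\gamma}{\alpha\overline\gamma+(1-\alpha)\underline\gamma}.
\end{equation}
Let $(\FF_n)$ be a filtration and let $w_{-1},w_0$ be $\FF_0$-measurable. Let $e_n,b_n$ be $\FF_{n+1}$-measurable, with $e_n$ square integrable and $\E[e_n|\FF_n]=0$. Iterate
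\begin{equation}\label{e:main}
(\forall n\in\NN)\quad
\left\lfloor\begin{array}{l}
z_n=w_n+\alpha_n(w_n-w_{n-1})\\
r_n=Bz_n+e_n+b_n\\
w_{n+1}=J_{\gamma_nUA}(z_n-\gamma_nUr_n),
\end{array}\right.
\end{equation}
where $J_M=(\Id+M)^{-1}$.
\end{algorithm}

For a constant step-size $\theta=\alpha$, and \eqref{e:par} is the inequality that Lorenz and Pock \cite{LP15} use for the exact method with nondecreasing inertia. It goes back to the bound $\alpha<1/3$ of \cite{AA01}. The starting pair is arbitrary, so for almost sure statements the bounds on $\gamma_n$ and $\alpha_n$ are only needed for large $n$. In particular, if $\alpha_n\to0$ it is enough that $\overline\gamma<2\beta_U$.

\begin{theorem}\label{t:1}
Consider Algorithm~\ref{algo}, let $\ow\in\Sol$, and assume the following.
\begin{enumerate}
\item[\rm1.] $\sum_{k<n}(n-k)^{-1/4}\|b_k\|\to0$ a.s.
\item[\rm2.] At least one of the following holds.
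\begin{enumerate}
\item[\rm(a)] For some $p\in\left[2,4\right[$, $\;\sum_n\E[\|e_n\|^p|\FF_n]<+\infty$ a.s.
\item[\rm(b)] Almost surely $e_n\to0$ and $\E[\|e_n\|^2|\FF_n]=O(\sigma_n^2)$, where $(\sigma_n)$ is deterministic, positive, nonincreasing, and
\begin{equation}\label{e:series}
(\forall\delta>0)\quad\sum_{l\in\NN}\exp\Big(-\frac{\delta}{2^{l/2}\sigma_{2^l}^2}\Big)<+\infty.
\end{equation}
\end{enumerate}
\end{enumerate}
Then, almost surely:
\begin{enumerate}
\item[\rm(i)] $\|Bw_n-B\ow\|\to0$, $\|w_n-w_{n-1}\|\to0$, and every weak sequential cluster point of $(w_n)$ lies in $\Sol$.
\item[\rm(ii)] If $B$ is uniformly monotone at $\ow$, then $\|w_n-\ow\|\to0$. For this conclusion, Conditions 1 and 2 can be replaced by $e_n+b_n\to0$ a.s.
\item[\rm(iii)] If Condition 2(a) holds with $p=2$ and $\sum_n\|b_n\|<+\infty$ a.s., then $(w_n)$ converges weakly to a $\Sol$-valued random variable.
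\end{enumerate}
\end{theorem}

Condition 1 holds if $\|b_n\|=o(n^{-3/4})$. By H\"older's inequality, it also holds if $\sum_n\|b_n\|^q<+\infty$ for some $q<4/3$. Condition \eqref{e:series} has the form of Prokhorov's criterion for the strong law of large numbers \cite{Pro59}. It holds if
\[
\sigma_n^2=o\Big(\frac1{\sqrt n\,\log\log n}\Big),
\]
and it fails if $\sigma_n^2\sqrt n\log\log n$ stays away from zero. The summability in (iii) cannot be dropped: for $A=B=0$ and $\alpha_n=0$, the iterates form a random walk.

The next result is quantitative. Write $\|X\|_2=(\E\|X\|^2)^{1/2}$. Given nonnegative sequences $\sigma$ and $\eta$, not necessarily monotone, we say that the errors have \emph{size} $(\sigma,\eta)$ if $\|e_k\|_2\le\sigma_k$ and $\|b_k\|_2\le\eta_k$ for all $k$. Set $\Lambda_{n,j}=\{k\in\NN:2^j\le n-k<2^{j+1}\}$ and
\[
\Psi_n(\sigma)=\sum_{j\in\NN}2^{-j/4}\Big(\sum_{k\in\Lambda_{n,j}}\sigma_k^2\Big)^{1/2},\qquad
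\Theta_n(\eta)=\sum_{k<n}\frac{\eta_k}{(n-k)^{1/4}}.
\]

\begin{theorem}\label{t:2}
\begin{enumerate}
\item[\rm(i)] In Algorithm~\ref{algo}, let the errors have size $(\sigma,\eta)$, let $\ow\in\Sol$, and let $R\ge0$ satisfy $\|w_0-\ow\|_2^2+\|w_0-w_{-1}\|_2^2\le R^2$. Then, for every $n\ge1$,
\begin{equation}\label{e:bound}
\|Bw_n-B\ow\|_2\le C\big(Rn^{-1/4}+\Psi_n(\sigma)+\Theta_n(\eta)\big),
\end{equation}
where $C$ depends only on $\beta_U,\underline\gamma,\overline\gamma,\alpha,\|U\|$ and $\|U^{-1}\|$.
\item[\rm(ii)] There are an instance $(\KK,A,B,U)$, with $\gamma_n=1$ and $\alpha_n=0$, and a constant $c>0$ with the following property. For all $n\ge1$, $R$, $\sigma$ and $\eta$, some starting point and errors as in {\rm(i)} satisfy the reverse of \eqref{e:bound}, with $c$ in place of $C$.
\item[\rm(iii)] Fix $\sigma$ and $\eta$. Then $\|Bw_n-B\ow\|_2\to0$ for every instance of Algorithm~\ref{algo} with square integrable starting points and errors of size $(\sigma,\eta)$ if and only if $\Psi_n(\sigma)+\Theta_n(\eta)\to0$.
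\end{enumerate}
\end{theorem}

For $\sigma_k=(k+1)^{-a}$ with $0\le a<1/2$, the quantity $\Psi_n(\sigma)$ has order $n^{1/4-a}$. For nonincreasing $\sigma$, it tends to zero exactly when $\sigma_n^2=o(n^{-1/2})$. Hence the iterated logarithm separates almost sure convergence from mean square convergence. The last result of this section shows that it is needed.

\begin{theorem}\label{t:3}
There is a linear instance of Algorithm~\ref{algo}, of the form \eqref{e:AB} and started at its unique solution $\ow$, for which the following hold.
\begin{enumerate}
\item[\rm(i)] For $b_n=0$ and some independent Gaussian noise with $\sum_n\E\|e_n\|^4<+\infty$, the sequence $(Bw_n)$ is a.s.\ unbounded.
\item[\rm(ii)] Let $(\sigma_n)$ be a positive nonincreasing null sequence that violates \eqref{e:series}. For $b_n=0$ and some independent symmetric noise with $\|e_n\|\le\sigma_n$, almost surely $Bw_n\not\to B\ow$.
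\item[\rm(iii)] Let $\Theta_n(\eta)\not\to0$, as happens for some $\eta\in\ell^{4/3}$. For $e_n=0$ and some deterministic bias with $\|b_n\|=\eta_n$, we have $Bw_n\not\to B\ow$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{t:1} contains \cite[Theorem 3.2]{RVV}. That result assumes $\overline\gamma<2\beta/\|U\|$, $\sum_n\alpha_n<+\infty$, $\sup_n\|w_n-w_{n-1}\|<+\infty$, $\E[r_n|\FF_n]=Bw_n$, and summable conditional variances. Then $b_n=Bw_n-Bz_n$ is summable and Condition 2(a) holds with $p=2$. If $r_n$ is unbiased at $z_n$, as in the proof and the applications in \cite{RVV}, then $b_n=0$ and no bound on $w_n-w_{n-1}$ has to be assumed.

In \cite{RVV}, $\FF_n$ is generated by $w_0,\dots,w_n$, so $r_n$ may fail to be $\FF_{n+1}$-measurable. In that case replace it by $\E[r_n|\FF_{n+1}]$, which has the same conditional mean and no larger conditional variance. The iterates do not change. Indeed, the update is equivalent to the inequalities $\scal{w_{n+1}-x}{\gamma_n^{-1}U^{-1}(z_n-w_{n+1})-r_n-a}\ge0$, for $(x,a)$ in a countable dense subset of the graph of $A$, and these are affine in $r_n$.
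\end{remark}

The almost sure results that we know for the general Problem~\ref{problem} assume at least that the noise entering the iteration has summable variances. This is so in \cite{RVV,RVVb}, and for the inertial forward-backward-forward method of \cite{CSSV}. Combettes and Pesquet \cite[Theorem 4.1]{CP16} require, in the unrelaxed case, summable biases and summable standard deviations. They also allow a variance term proportional to $\|Bw_n-B\ow\|^2$, which we do not treat. In terms of exponents, Theorem~\ref{t:1}(i) moves from $(p,q)=(2,1)$ to all $p<4$ and $q<4/3$. Non-summable deterministic errors are handled in \cite{LMT26} by Tikhonov regularization, which changes the method.

The closest results without summability concern the fixed-point residual of stochastic Krasnosel'ski\u\i--Mann iterations. Tamizholi, Chandak and Singh \cite{TCS26} bound it in mean square, optimally up to logarithms, for polynomial step-sizes. Yang et al.\ \cite{Yang26} bound it for an accelerated inertial scheme with a fixed horizon. When $A=0$ the residual is a multiple of $Bw_n$. For general $A$, the standard estimate only bounds $\|Bw_n-B\ow\|^2$ by the residual times the distance to $\ow$. Estimates of this kind give the order $n^{-1/4}$ for exact splitting methods, see \cite{DY17}, but here the distance may be unbounded. We apply the estimate separately at each dyadic time scale, to neighboring exact orbits restarted from past iterates. This yields a pathwise inequality with no logarithmic loss (Proposition~\ref{p:chain}). Restarted exact orbits are also used in \cite{TCS26}.

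Our contribution is Theorem~\ref{t:1}(i) together with Theorems~\ref{t:2} and~\ref{t:3}. Parts (ii) and (iii) of Theorem~\ref{t:1} rest on familiar arguments. We do not claim that \eqref{e:par} is optimal and, as in \cite{RVV}, Nesterov's choice $\alpha_n\to1$ is not covered.

\section{Special cases: minimization algorithms}\label{sec:pd}
We apply the results to the two classes of primal-dual methods considered in \cite{RVV}. Let $A,B$ be given by \eqref{e:AB}, and let $(\ow,\overline v)$ be a zero of $A+B$. Let $V$ on $\HH$ and $W$ on $\GG$ be bounded, self-adjoint and strongly positive, with
\[
\varrho=\|W^{1/2}DV^{1/2}\|<1.
\]
Both methods start step $n$ by computing
\begin{equation}\label{e:extra}
u_n=w_n+\alpha_n(w_n-w_{n-1}),\quad d_n=v_n+\alpha_n(v_n-v_{n-1}),\quad \mathrm a_n=\nabla F(u_n)+e_n+b_n.
\end{equation}
Here $\alpha_n\in[0,\alpha]$, and the starting points and the $\HH$-valued errors are as in Algorithm~\ref{algo}.

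\subsection{First class of primal-dual stochastic algorithms}
The first scheme is the stochastic inertial form of the method of Condat and V\~u \cite{Con13,Vu13}.

\begin{algorithm}\label{pd1}
For every $n\in\NN$, compute \eqref{e:extra} and
\[
\left\lfloor\begin{array}{l}
w_{n+1}=J_{V\partial f}\big(u_n-V(D^*d_n+\mathrm a_n)\big)\\
v_{n+1}=J_{W\partial g^*}\big(d_n+WD(2w_{n+1}-u_n)\big).
\end{array}\right.
\]
\end{algorithm}

\begin{theorem}\label{t:pd1}
In Algorithm~\ref{pd1}, suppose that $(1-\alpha)^2<2\beta_U(1-3\alpha)$, where $\beta_U=(1-\varrho^2)\beta/\|V\|$. Under Conditions 1 and 2 of Theorem~\ref{t:1}, almost surely:
\begin{enumerate}
\item[\rm(i)] $\nabla F(w_n)\to\nabla F(\ow)$.
\item[\rm(ii)] If $\nabla F$ is uniformly monotone at $\ow$, in particular if $F$ is uniformly convex at $\ow$, then $\|w_n-\ow\|\to0$.
\end{enumerate}
\end{theorem}

\paragraph{Sublinear batches.}
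In the setting of Section~\ref{sec:batch}, let $(m_n)$ be nondecreasing with $m_n/(\sqrt n\log\log n)\to+\infty$. The sixth moments of $e_n$ are summable, so $e_n\to0$ a.s., and Condition 2(b) holds with $\sigma_n^2=1/m_n$. Thus batches of size $n^a$ suffice for every $a>1/2$, whereas summable variances ask for $a>1$.

\subsection{Second class}
Here $f=0$. The second scheme, which we take without relaxation, extends the method of \cite{LV11}.

\begin{algorithm}\label{pd2}
For every $n\in\NN$, compute \eqref{e:extra} and
\[
\left\lfloor\begin{array}{l}
v_{n+1}=J_{W\partial g^*}\big(d_n+WD(u_n-V(D^*d_n+\mathrm a_n))\big)\\
w_{n+1}=u_n-V(D^*v_{n+1}+\mathrm a_n).
\end{array}\right.
\]
\end{algorithm}

\begin{theorem}\label{t:pd2}
Theorem~\ref{t:pd1} holds for Algorithm~\ref{pd2} with $\beta_U=\beta/\|V\|$.
\end{theorem}

\section{Worst-case examples}\label{sec:ex}
The lower bounds come from two infinite-dimensional examples, both with $\gamma_n=1$ and $\alpha_n=0$. They show optimality over the class of Problem~\ref{problem}. Particular problems may tolerate more noise, as Theorem~\ref{t:1}(ii) shows.

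\begin{example}[constrained least squares]\label{ex:lin}
Let $\HH=\GG=L^2(\left]-\pi/6,\pi/6\right[)$, and let $D$ be multiplication by $\sin\vartheta$, so that $\|D\|=1/2$. Let $\psi$ be smooth with compact support in this interval, with $\|\psi\|=1$ and $\psi(0)\neq0$. For $\mu\in\left]0,1\right]$, consider
\[
\text{minimize}\quad\frac\mu2\scal{\psi}{w}^2\quad\text{subject to}\quad Dw=0.
\]
Thus $f=0$ and $g^*=0$, and the origin is the only zero of $A+B$. We use Algorithm~\ref{pd1} with $V=W=\Id$, for which we can take $\beta_U=3/4$. For small $\mu$, a suitable unit error still has an effect of order $m^{-1/4}$ on the gradient $m$ steps later (Lemma~\ref{l:lin}).
\end{example}

In a linear problem, the effects of the noise from different time ranges $\Lambda_{n,j}$ are orthogonal in mean square. In $\Psi_n$ they add up. The second example achieves this by sending each time range through its own channel and taking an absolute value before the channels are merged.

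\begin{example}[a nonlinear inclusion]\label{ex:nl}
Let $\mathcal X$ be the Hilbert sum of copies of $\ell^2(\ZZ)$ indexed by $j\ge10$, with elements $x=(x^j)_{j\ge10}$. Set $L_j=2^{3+\lceil j/2\rceil}$ and
\begin{gather*}
(\Phi x)^j(i)=x^j(i+1)\quad(i\ne-1),\qquad(\Phi x)^j(-1)=|x^j(0)|,\\
(Gx)(i)=c_0\sum_{j\ge10}\frac1{L_j}\sum_{l=0}^{L_j-1}\big(x^j(i-l)-x^j(i-l-L_j)\big).
\end{gather*}
At a point $z\neq1$ of the unit circle, the Fourier multiplier of the $j$th filter has modulus
\[
\frac{|1-z^{L_j}|^2}{L_j|1-z|}\le\min\Big\{L_j|1-z|,\frac4{L_j|1-z|}\Big\}.
\]
The sum over $j$ of the squares is bounded uniformly in $z$. So $G\colon\mathcal X\to\ell^2(\ZZ)$ is bounded, and we fix $c_0>0$ with $\|G\|\le1/2$. Then
\[
\|x\|_*^2=\|x\|^2-\sum_{i\le-1}(Gx)(i)^2
\]
defines an equivalent Hilbert norm. Put $\chi(x)=(G\Phi x)(-1)$. The map $\Phi$ is nonexpansive for $\|\cdot\|$, and $(G\Phi x)(i)=(Gx)(i+1)$ for $i\le-2$. Therefore
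\[
\|\Phi x-\Phi y\|_*^2+|\chi(x)-\chi(y)|^2\le\|x-y\|_*^2.
\]
Hence $N(t,x)=(\chi(x),\Phi x)$ is nonexpansive on $\KK=\RR\times(\mathcal X,\|\cdot\|_*)$, and $(\Id+N)/2$ is the resolvent of a maximally monotone operator $A$. Take $B(t,x)=(t,0)$, which is $1$-cocoercive, and $U=\Id$. The origin is a solution.
\end{example}

\appendix
\section{Proofs}
For the scalar product $\scal{U^{-1}x}{y}$, the operator $UA$ is maximally monotone and, by \eqref{e:betaU}, $UB$ is $\beta_U$-cocoercive. The errors become $Ue_n$ and $Ub_n$, and the two norms are equivalent. So in proving Theorems~\ref{t:1} and~\ref{t:2}(i) we assume $U=\Id$ and $\beta_U=\beta$. By \eqref{e:par} we can fix $\kappa$ with
\begin{equation}\label{e:kappa}
\frac{\overline\gamma}{2\beta}<\kappa<\frac{1-3\theta}{(1-\theta)^2}.
\end{equation}
Note that $\alpha\le\theta<1/3$ and $\kappa<1$. In these proofs, $c$ and $C$ denote positive constants that depend only on $\beta,\underline\gamma,\overline\gamma,\alpha$ and may change from line to line.

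\subsection{Deterministic estimates}
For any sequence $(y_n)$, write $\hat y_n=y_n+\alpha_n(y_n-y_{n-1})$, and call $\by_n=(y_n,y_n-y_{n-1})\in\KK^2$ its \emph{state}. An \emph{orbit} from time $s$ with errors $(\epsilon_n)$ is a sequence $(y_n)_{n\ge s-1}$ such that
\[
y_{n+1}=J_{\gamma_nA}\big(\hat y_n-\gamma_n(B\hat y_n+\epsilon_n)\big)\qquad(n\ge s).
\]
It is \emph{exact} if all errors vanish. The constant sequence $\ow\in\Sol$ is an exact orbit, and $(w_n)$ is an orbit with errors $e_n+b_n$. The first lemma is a Lyapunov estimate of standard type. Its weights $t_n$ are those of Attouch and Cabot \cite{AC19}.

\begin{lemma}\label{l:lyap}
There are numbers $\omega_n\in[c,C]$ and norms $|\cdot|_n$ on $\KK^2$, with $c\|\cdot\|\le|\cdot|_n\le C\|\cdot\|$ and $|(x,0)|_n=\|x\|$, such that the following holds. Let $y$ be an orbit with errors $(\epsilon_n)$ and let $y'$ be an exact orbit. Put $x_n=y_n-y_n'$, $d_n=x_n-x_{n-1}$ and $m_n=\scal{B\hat y_n-B\hat y'_n}{\hat x_n}\ge0$. Then
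\begin{equation}\label{e:lyap}
|\bx_{n+1}|_{n+1}^2\le|\bx_n|_n^2-c(\|d_n\|^2+m_n)-\omega_n\scal{\epsilon_n}{x_n}+C\|\epsilon_n\|^2.
\end{equation}
If both orbits are exact from time $s$, then for $n\ge s$
\begin{equation}\label{e:exact}
\|\bx_n\|\le C\|\bx_s\|,\qquad\|B\hat y_n-B\hat y'_n\|^2\le C\|x_{n+1}-\hat x_n\|\,\|\bx_s\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $h=x_{n+1}-\hat x_n=d_{n+1}-\alpha_nd_n$ and $v=B\hat y_n-B\hat y_n'$. Monotonicity of $A$ gives $\scal{h+\gamma_n(v+\epsilon_n)}{x_{n+1}}\le0$. We have $\scal v{x_{n+1}}=m_n+\scal vh$ and, by cocoercivity,
$\gamma_n|\scal vh|\le\frac\kappa2\|h\|^2+\frac{\gamma_n^2}{2\kappa\beta}m_n$.
Hence, by \eqref{e:kappa},
\begin{equation}\label{e:basic}
2\scal h{x_{n+1}}\le\kappa\|h\|^2-cm_n-2\gamma_n\scal{\epsilon_n}{x_{n+1}}.
\end{equation}
Put $p_n=\scal{x_n}{d_n}$, so that $\scal h{x_{n+1}}=p_{n+1}-\alpha_np_n-\alpha_n\scal{d_n}{d_{n+1}}$. Expand $\|h\|^2$, and use $\alpha_n\le\theta$ and $2\scal{d_n}{d_{n+1}}\le\|d_n\|^2+\|d_{n+1}\|^2$. This gives
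\begin{equation}\label{e:p}
2p_{n+1}\le2\alpha_np_n+(1-\theta)\big(a_0\|d_n\|^2+a_1\|d_{n+1}\|^2\big)-cm_n-2\gamma_n\scal{\epsilon_n}{x_{n+1}},
\end{equation}
where
\[
a_0=\frac{(1-\kappa)\theta+\kappa\theta^2}{1-\theta},\qquad a_1=\frac{(1-\kappa)\theta+\kappa}{1-\theta}.
\]
By \eqref{e:kappa}, $a_0+a_1=(2\theta+\kappa(1-\theta)^2)/(1-\theta)<1$ and $a_0\ge\theta^2/(1-\theta)^2$. Fix $a\in\left]a_0,1-a_1\right[$.

Let $t_n=1+\alpha_n+\alpha_n\alpha_{n+1}+\cdots$. Then $1\le t_n\le1/(1-\theta)$ and $t_n-1=\alpha_nt_{n+1}$. Define
\[
|(x,d)|_n^2=\|x\|^2+2(t_n-1)\scal xd+a\|d\|^2.
\]
Since $(t_n-1)^2\le a_0<a$, these forms are uniformly positive definite. We have
\[
|\bx_{n+1}|_{n+1}^2=\|x_n\|^2+2t_{n+1}p_{n+1}-(1-a)\|d_{n+1}\|^2.
\]
With $\omega_n=2t_{n+1}\gamma_n$, inequality \eqref{e:p} therefore yields
\[
|\bx_{n+1}|_{n+1}^2\le|\bx_n|_n^2-(a-a_0)\|d_n\|^2-(1-a-a_1)\|d_{n+1}\|^2-cm_n-\omega_n\scal{\epsilon_n}{x_n+d_{n+1}}.
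\]
Young's inequality applied to $\scal{\epsilon_n}{d_{n+1}}$ gives \eqref{e:lyap}, and the first part of \eqref{e:exact} follows. If $\epsilon_n=0$, substituting $x_{n+1}=\hat x_n+h$ in \eqref{e:basic} gives $c\beta\|v\|^2\le cm_n\le-2\scal h{\hat x_n}$. This proves the second part.
\end{proof}

Next we steer one orbit onto another with small errors. The feedback we use is a discrete analogue of the coupling drifts in proofs of Harnack inequalities \cite{ATW06}.

\begin{lemma}\label{l:steer}
Let $y'$ be an exact orbit from time $s$, let $m\ge2$, and let a state $\by_s$ be given. There are errors with $\|\epsilon_n\|\le C\|\by_s-\by'_s\|/m$ for $s\le n<s+m$ such that the orbit starting from $\by_s$ satisfies $\by_{s+m}=\by'_{s+m}$.
\end{lemma}

\begin{proof}
Let $x=y-y'$. By \eqref{e:lyap}, there are constants $\lambda_0,c_1>0$ such that the choice $\epsilon_n=\lambda x_n$, with $0\le\lambda\le\lambda_0$, gives $|\bx_{n+1}|_{n+1}^2\le(1-c_1\lambda)|\bx_n|_n^2$. Put $l_n=s+m-n+2/(c_1\lambda_0)$, and use $\lambda=2/(c_1l_n)$ for $s\le n<s+m-2$. Since $1-2/l_n\le(l_{n+1}/l_n)^2$, we obtain $|\bx_n|_n\le(l_n/l_s)|\bx_s|_s$ for $n\le s+m-2$. Thus these errors, as well as $\bx_{s+m-2}$, have norm at most $C\|\bx_s\|/m$.

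In the last two steps take $\gamma_n\epsilon_n=(\Id-\gamma_nB)\hat y_n-(\Id-\gamma_nB)\hat y'_n$. Then $\|\epsilon_n\|\le C\|\bx_n\|$ and $x_{n+1}=0$. So these two errors obey the same bound, and $\bx_{s+m}=0$.
\end{proof}

\begin{lemma}\label{l:speed}
Let $y$ be an orbit from time $0$ with errors $(\epsilon_n)$ and $y_{-1}=y_0=\ow\in\Sol$. Then $\|y_{N+1}-y_N\|^2\le C\sum_{n=0}^N\|\epsilon_n\|^2$ for every $N\in\NN$.
\end{lemma}

\begin{proof}
Write $y_{n+1}=\hat y_n-\gamma_n(g_n+\epsilon_n)$, where $g_n=a_{n+1}+B\hat y_n$ and $a_{n+1}\in Ay_{n+1}$. Define
\[
\tau_{n+1}=\alpha_n\tau_n+\gamma_n,\qquad q_n=g_n+\frac{y_{n+1}-y_n}{\tau_{n+1}},
\]
starting from $\tau_0=\gamma_{-1}=\underline\gamma$, $\hat y_{-1}=\ow$, $a_0=-B\ow\in Ay_0$ and $g_{-1}=q_{-1}=\epsilon_{-1}=0$. Put
\[
\tau_n'=\alpha_n\tau_n+\gamma_{n-1},\qquad\theta_n=\frac{\alpha_n\tau_n}{\tau_{n+1}},\qquad\theta_n'=\frac{\alpha_n\tau_n}{\tau_n'}.
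\]
By induction, $\tau_n$ and $\tau'_n$ are at most $\overline\gamma/(1-\alpha)$. Hence $\theta_n,\theta'_n\in[0,\theta]$ and $2\beta/\tau_n'\ge(1-\theta)/\kappa$.

Let $u_n=a_{n+1}-a_n$ and $v_n=B\hat y_n-B\hat y_{n-1}$, so that $g_n-g_{n-1}=u_n+v_n$. Using $y_n-y_{n-1}=-\tau_n(g_{n-1}-q_{n-1})$, we find for $n\ge0$
\begin{align}
q_n&=\theta_n(u_n+v_n+q_{n-1})-(1-\theta_n)\epsilon_n,\label{e:q}\\
\hat y_n-\hat y_{n-1}&=-\tau'_n\big(g_{n-1}-\theta'_nq_{n-1}+(1-\theta'_n)\epsilon_{n-1}\big).\label{e:yhat}
\end{align}
Monotonicity of $A$ gives $\scal{u_n}{g_n}\le\scal{u_n}{q_n}$. Cocoercivity of $B$ and \eqref{e:yhat} give
\[
2\scal{v_n}{g_{n-1}}\le-\frac{1-\theta}\kappa\|v_n\|^2+2\|v_n\|\big(\theta\|q_{n-1}\|+\|\epsilon_{n-1}\|\big).
\]
Since $g_n-u_n=g_{n-1}+v_n$, we also have
\[
\|g_n\|^2-\|g_{n-1}\|^2=2\scal{u_n}{g_n}-\|u_n\|^2+2\scal{v_n}{g_{n-1}}+\|v_n\|^2.
\]
Let $\mathsf u,\mathsf v,\mathsf q,\mathsf e$ be the $\ell^2$ norms of $(u_n),(v_n),(q_n),(\epsilon_n)$ over $0\le n\le N$. Summing,
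\[
\|g_N\|^2\le-\mathsf u^2-\Big(\frac{1-\theta}\kappa-1\Big)\mathsf v^2+2(\mathsf u+\theta\mathsf v)\mathsf q+2\mathsf v\mathsf e.
\]
By \eqref{e:q}, $\mathsf q\le\nu(\mathsf u+\mathsf v)+\mathsf e/(1-\theta)$, where $\nu=\theta/(1-\theta)<1/2$. Therefore
\[
\|g_N\|^2+(1-2\nu)\mathsf u^2-2\nu(1+\theta)\mathsf u\mathsf v+\Big(\frac{1-\theta}\kappa-1-2\nu\theta\Big)\mathsf v^2\le C(\mathsf u+\mathsf v)\mathsf e.
\]
The quadratic form in $(\mathsf u,\mathsf v)$ has determinant $(1-3\theta)/\kappa-(1-\theta)^2$, so it is positive definite by \eqref{e:kappa}. Hence $\mathsf u$, $\mathsf v$, $\mathsf q$ and $\|g_N\|$ are at most $C\mathsf e$. Finally, $y_{N+1}-y_N=\tau_{N+1}(q_N-g_N)$.
\end{proof}

From now on, intervals are intervals of integers. An interval is \emph{dyadic} if it has the form $[m2^i,(m+1)2^i[$ with $m,i\in\NN$. For $I=[s,t[$, set
\[
\Delta(I)=\|\bw_t-\by_t\|,\quad\text{where $y$ is the exact orbit from time $s$ with $\by_s=\bw_s$.}
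\]
As in the proof of the Rademacher--Menshov inequality, we cut the past into dyadic intervals. For $n\ge1$, let $K=\lfloor\log_2n\rfloor$ and $s_{-1}=n$, and for $0\le j\le K$ let
\[
s_j=2^j(\lfloor n/2^j\rfloor-1),\qquad I_j=[s_j,s_{j-1}[.
\]
Then $s_K=0$, the intervals $I_j$ are dyadic and partition $[0,n[$, and
\begin{equation}\label{e:part}
|I_j|\in\{2^{j-1},2^j\},\qquad 2^{j-1}<n-k<2^{j+1}\quad(k\in I_j).
\end{equation}

\begin{proposition}\label{p:chain}
Let $\ow\in\Sol$. For every $n\ge1$ and every realization of the errors,
\[
\|Bw_n-B\ow\|+\|w_n-w_{n-1}\|\le C\big(n^{-1/4}\|\bw_0-(\ow,0)\|+\Gamma_n\big),\qquad\Gamma_n=\sum_{j=0}^K2^{-j/4}\Delta(I_j).
\]
\end{proposition}

\begin{proof}
For $-1\le j\le K$, let $y^j$ be the exact orbit from time $s_j$ with state $\bw_{s_j}$, and let $y^{K+1}\equiv\ow$. For $0\le j\le K+1$, let $\Delta_j$ be the distance between the states of $y^{j-1}$ and $y^j$ at time $s_{j-1}$. Thus $\Delta_j=\Delta(I_j)$ for $j\le K$, and $\Delta_{K+1}=\|\bw_0-(\ow,0)\|$. We claim that
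\begin{equation}\label{e:rho}
\rho_j:=\|y^j_{n+1}-y^j_n\|+\|y^j_n-y^j_{n-1}\|\le C\sum_{i>j}2^{-i/2}\Delta_i\qquad(-1\le j\le K+1).
\end{equation}
Clearly $\rho_{K+1}=0$. For $2\le j\le K$, build an orbit as follows. It starts at time $0$ in the state $(\ow,0)$. For $i=K,K-1,\dots,j$, it is steered from $y^{i+1}$ onto $y^i$ during $I_i$, by Lemma~\ref{l:steer}. Afterwards it is exact. By \eqref{e:part}, the sum of its squared errors is at most $C\sum_{i>j}2^{-i}\Delta_i^2$. Its state equals that of $y^j$ from time $s_{j-1}\le n$ on, so Lemma~\ref{l:speed} gives \eqref{e:rho}. At most three indices remain, and for them we use $\rho_j\le\rho_{j+1}+C\Delta_{j+1}$, which follows from \eqref{e:exact}.

By \eqref{e:exact}, \eqref{e:rho} and the arithmetic-geometric mean inequality,
\[
\|B\hat y_n^{j-1}-B\hat y^j_n\|\le C\big(\Delta_j(\rho_{j-1}+\rho_j)\big)^{1/2}\le C\Big(2^{-j/4}\Delta_j+2^{j/4}\sum_{i\ge j}2^{-i/2}\Delta_i\Big).
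\]
Sum over $0\le j\le K+1$. Since $\hat y_n^{-1}=z_n$, we obtain $\|Bz_n-B\ow\|\le C\sum_j2^{-j/4}\Delta_j$. By \eqref{e:rho}, the same bound holds for $\|w_n-w_{n-1}\|\le\rho_{-1}$, and hence for $\|Bw_n-Bz_n\|$. It remains to note that $2^{K+1}>n$.
\end{proof}

\subsection{Stochastic estimates and upper bounds}
\begin{lemma}\label{l:dev}
Let $I$ be an interval and let $\lambda>0$. There are $\FF_k$-measurable vectors $\zeta_k$ with $\|\zeta_k\|\le1$ such that
\begin{equation}\label{e:dev}
\Delta(I)\le C\Big(\lambda+\max\{Z_I,0\}+\sum_{k\in I}\|b_k\|\Big),\qquad Z_I=\sum_{k\in I}\Big(\scal{\zeta_k}{e_k}+\frac{\|e_k\|^2}\lambda\Big).
\end{equation}
Suppose moreover that $\E[\|e_k\|^2|\FF_k]\le\sigma_k^2$ for deterministic $\sigma_k$, that $\sum_{k\in I}\sigma_k^2\le v\lambda^2$ with $0<v\le1$, and that $0<\delta\le\lambda$. Then
\begin{equation}\label{e:tail}
\PP\Big(Z_I>64\lambda,\ \max_{k\in I}\|e_k\|\le\delta\Big)\le\min\big\{3v^{16},\ \exp(-1/v)+\exp(-\lambda/(2\delta))\big\}.
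\end{equation}
\end{lemma}

\begin{proof}
Let $I=[s,t[$, and let $y$ be any exact orbit from time $s$ with $\FF_s$-measurable initial state. Put $x=w-y$ and $Y_k=(\lambda^2+|\bx_k|_k^2)^{1/2}$. By \eqref{e:lyap}, $Y_{k+1}^2\le Q+C\|b_k\|^2$, where
\[
Q=Y_k^2-\omega_k\scal{e_k}{x_k}+C\|e_k\|^2+CY_k\|b_k\|.
\]
Taking $C$ large ensures $Q\ge0$. Since $\sqrt Q\le Y_k+(Q-Y_k^2)/(2Y_k)$ and $Y_k\ge\lambda$, we get for a large constant $C_1$
\begin{equation}\label{e:Y}
Y_{k+1}\le Y_k+C_1\Big(\scal{\zeta_k}{e_k}+\frac{\|e_k\|^2}\lambda+\|b_k\|\Big),\qquad\zeta_k=-\frac{\omega_kx_k}{2C_1Y_k},\quad\|\zeta_k\|\le1.
\end{equation}
For $\by_s=\bw_s$ we have $Y_s=\lambda$, and summation gives \eqref{e:dev}.

For \eqref{e:tail} we use the usual exponential moment argument. Let
\[
X_k=\min\big\{\scal{\zeta_k}{e_k}+\min\{\|e_k\|,\delta\}^2/\lambda,\ 2\delta\big\}.
\]
On the event in \eqref{e:tail}, $Z_I=\sum_{k\in I}X_k$. Also $|X_k|\le2\|e_k\|$ and $\E[X_k|\FF_k]\le\sigma_k^2/\lambda$. For $u\le u_0$ and $u_0\ge0$ we have $\exp(u)\le1+u+u^2\exp(u_0)/2$. Hence, for $L\ge0$,
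\[
\E[\exp(LX_k/\lambda)|\FF_k]\le\exp\big(H\sigma_k^2/\lambda^2\big),\qquad H=L+2L^2\exp(2L\delta/\lambda).
\]
By Markov's inequality, the probability in \eqref{e:tail} is at most $\exp(-64L+vH)$. For $L=\frac14\log(1/v)$ we have $vH\le v\exp(4L)=1$. For $L=\min\{1/v,\lambda/(2\delta)\}$ we have $vH\le7L$. These two choices give the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
We first localize. If $G_n\in\FF_n$ and we rerun the algorithm with $1_{G_n}e_n$ in place of $e_n$ and the same $b_n$, then the two runs agree on $\bigcap_nG_n$. Take
\[
G_n=\Big\{\sum_{k\le n}\E[\|e_k\|^p|\FF_k]\le M\Big\}\ \text{ in case (a)},\qquad G_n=\big\{\E[\|e_n\|^2|\FF_n]\le M\sigma_n^2\big\}\ \text{ in case (b)}.
\]
Then $\PP(\bigcap_nG_n)\to1$ as $M\to+\infty$, and \eqref{e:series} is invariant under scaling of $\sigma$. So we may assume that $\sum_n\E\|e_n\|^p<+\infty$ in case (a), and that $\E[\|e_n\|^2|\FF_n]\le\sigma_n^2$ in case (b). In both cases $e_n\to0$ a.s. Condition 1 gives $b_n\to0$ and, by \eqref{e:part},
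\begin{equation}\label{e:bias}
\sum_{j=0}^K2^{-j/4}\sum_{k\in I_j}\|b_k\|\to0\quad\text{a.s.}
\end{equation}

(i): We show that $\Gamma_n\to0$ a.s. Fix $\delta>0$.

\emph{Case (a).} Choose $a\in\left]1/2-1/p,1/4\right[$, which is possible because $p<4$. Apply Lemma~\ref{l:dev} to each dyadic interval $I$, with $\lambda_I=\delta|I|^a$. The inequalities of Markov, Burkholder and H\"older give
\[
\PP(Z_I>2\lambda_I)\le C_p\lambda_I^{-p}\,\E\Big(\sum_{k\in I}\|e_k\|^2\Big)^{p/2}\le C_p\delta^{-p}|I|^{p/2-1-ap}\sum_{k\in I}\E\|e_k\|^p.
\]
The exponent of $|I|$ is negative, and dyadic intervals of a given length are disjoint. So these probabilities are summable over all dyadic $I$, and a.s.\ $Z_I\le2\lambda_I$ with finitely many exceptions. By \eqref{e:part}, a given interval occurs among the $I_j$ for finitely many $n$ only. Thus \eqref{e:dev} and \eqref{e:bias} give $\limsup_n\Gamma_n\le C\delta\sum_j2^{(a-1/4)j}$ a.s.

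\emph{Case (b).} Let $T_l=[2^l,2^{l+1}[$ and $v_l=2^{l/2}\sigma_{2^l}^2/\delta^2$. By \eqref{e:series}, $\sum_l\exp(-1/v_l)<+\infty$, so $v_l\le1$ for large $l$. For such $l$ and each dyadic $I\subset T_l$ of length $2^i$, apply Lemma~\ref{l:dev} with
\[
\lambda_I=\delta\,2^{i/4}\big(2^{-i/8}+2^{-(l-i)/8}\big),\qquad v=2^{-(l-i)/4}v_l.
\]
This is allowed because $\lambda_I\ge\delta2^{i/8}$ and $\sum_{k\in I}\sigma_k^2\le2^i\sigma_{2^l}^2\le v\lambda_I^2$. There are $2^{l-i}$ such intervals. Use the first bound in \eqref{e:tail} when $i\le l/2$, and the second when $i>l/2$. The sum of the probabilities over all dyadic $I\subset T_l$ is then at most
\[
2^{l+1}\cdot3\cdot2^{-2l}+2^{l+1}\exp(-2^{l/16-1})+\sum_{h\in\NN}2^h\exp(-2^{h/4}/v_l).
\]
The last term is at most $\exp(-1/v_l)\sum_h2^h\exp(1-2^{h/4})$, so the whole expression is summable in $l$. Since $\|e_k\|\le\delta$ for large $k$, the Borel--Cantelli lemma shows that a.s., for all large $l$ and all dyadic $I\subset T_l$,
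\begin{equation}\label{e:good}
\Delta(I)\le C\Big(\lambda_I+\sum_{k\in I}\|b_k\|\Big).
\end{equation}
For $j<K$, the interval $I_j$ lies in $T_{K-1}$ or in $T_K$, so $\sum_{j<K}2^{-j/4}\lambda_{I_j}\le C\delta$. The interval $I_K$ is the union of $\{0\}$ and consecutive blocks $T_l$. Compare successively the exact orbits restarted from $\bw_0,\bw_1,\bw_2,\bw_4,\dots$, and apply \eqref{e:exact} to each neighboring pair. With \eqref{e:good}, this gives
\[
\Delta(I_K)\le C\Big(\Delta(\{0\})+\sum_{T_l\subset I_K}\Delta(T_l)\Big)\le\Xi+C\delta2^{K/4}+C\sum_{k\in I_K}\|b_k\|,
\]
where $\Xi$ is a.s.\ finite and independent of $n$. By \eqref{e:bias}, we obtain $\limsup_n\Gamma_n\le C\delta$ a.s.

In both cases, letting $\delta\to0$ along a sequence gives $\Gamma_n\to0$ a.s. Proposition~\ref{p:chain} yields $Bw_n\to B\ow$ and $w_n-w_{n-1}\to0$. Consequently, the vectors $(z_n-w_{n+1})/\gamma_n-r_n\in Aw_{n+1}$ converge strongly to $-B\ow$. The graphs of the maximally monotone operators $A$ and $B$ are sequentially weak-strong closed. So every weak sequential cluster point $w$ satisfies $Bw=B\ow$ and $-B\ow\in Aw$, and lies in $\Sol$.

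(ii): We argue pathwise and use only $e_n+b_n\to0$. Fix $\delta>0$. If $\|x\|\ge\delta$, monotonicity of $B$ along the segment from $\ow$ to $\ow+x$ gives
\begin{equation}\label{e:ray}
\scal{B(\ow+x)-B\ow}{x}\ge\scal{B(\ow+\delta x/\|x\|)-B\ow}{x}\ge\frac{\phi(\delta)}\delta\|x\|.
\end{equation}
Apply Lemma~\ref{l:lyap} with $x_n=w_n-\ow$. Suppose that $\|\bx_n\|\ge4\delta$. Since $\|\bx_n\|\le\|\hat x_n\|+2\|d_n\|$, we have $\|\hat x_n\|\ge\|\bx_n\|/2$ or $\|d_n\|\ge\|\bx_n\|/4$. In either case $\|d_n\|^2+m_n\ge c_\delta\|\bx_n\|$, with $c_\delta=\min\{\phi(\delta)/(2\delta),\delta/4\}$. So for large $n$, \eqref{e:lyap} shows that $|\bx_n|_n^2$ decreases by a fixed positive amount whenever $\|\bx_n\|\ge4\delta$, and that $|\bx_{n+1}|_{n+1}\le C\delta$ otherwise. Hence $\limsup_n\|\bx_n\|\le C\delta$, and $\delta$ is arbitrary.

(iii): Let $w\in\Sol$, and use \eqref{e:Y} with $y\equiv w$ and $\lambda=1$. The series $\sum_k\|e_k\|^2$ and $\sum_k\|b_k\|$ converge a.s., and so does the $L^2$-bounded martingale $\sum_k\scal{\zeta_k}{e_k}$. Subtracting $C_1$ times their partial sums from $Y_n$ gives a nonincreasing sequence that is bounded below. So $Y_n$ converges a.s. Since $w_n-w_{n-1}\to0$, so does $\|w_n-w\|$. Almost surely this holds for all $w$ in a countable dense subset of $\Sol$, and then for all $w\in\Sol$. By (i) and Opial's lemma, $(w_n)$ converges weakly to a point of $\Sol$. The limit is measurable because $\KK$ is separable.
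\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}(i)]
Let $I=[s,t[$, let $y$ be as in the definition of $\Delta(I)$, and put $x=w-y$ and $M^2=\max_{s\le k\le t}\E|\bx_k|_k^2<+\infty$. Take expectations in \eqref{e:lyap} and sum. Since $\bx_s=0$ and $\E\scal{e_k}{x_k}=0$,
\[
M^2\le CM\sum_{k\in I}\eta_k+C\sum_{k\in I}(\sigma_k^2+\eta_k^2).
\]
Hence $\|\Delta(I)\|_2\le C(\sum_{k\in I}\sigma_k^2)^{1/2}+C\sum_{k\in I}\eta_k$. By \eqref{e:part}, $I_0=\Lambda_{n,0}$ and $I_j\subset\Lambda_{n,j-1}\cup\Lambda_{n,j}$ for $j\ge1$. So $\|\Gamma_n\|_2\le C(\Psi_n(\sigma)+\Theta_n(\eta))$, and Proposition~\ref{p:chain} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:pd1} and~\ref{t:pd2}]
We follow the reduction of \cite{RVV}. For the first class, define $U$ by $U^{-1}(w,v)=(V^{-1}w-D^*v,W^{-1}v-Dw)$. For the second, let $U(w,v)=(Vw,(W^{-1}-DVD^*)^{-1}v)$. Both are self-adjoint and strongly positive because $\varrho<1$. Writing out the two components of
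\[
U^{-1}(u_n-w_{n+1},\,d_n-v_{n+1})-(\mathrm a_n,0)\in A(w_{n+1},v_{n+1})
\]
gives Algorithm~\ref{pd1} and Algorithm~\ref{pd2}, respectively. So both are instances of \eqref{e:main} with $\gamma_n=1$ and errors $(e_n,0)$ and $(b_n,0)$.

In the first case, the upper left block of $U$ is $(V^{-1}-D^*WD)^{-1}$, whose norm is at most $\|V\|/(1-\varrho^2)$. In the second case it is $V$. Since $B$ has zero second component, \eqref{e:betaU} holds with the stated $\beta_U$, and (i) follows from Theorem~\ref{t:1}(i). Inequality \eqref{e:ray}, applied to $\nabla F$, shows that $\|w-\ow\|\ge\delta$ implies $\|\nabla F(w)-\nabla F(\ow)\|\ge\phi(\delta)/\delta$. So (i) implies (ii).
\end{proof}

\subsection{Lower bounds}
In this subsection, constants depend only on the examples. In Example~\ref{ex:lin}, put $\epsilon_k=e_k+b_k$ and $o_n=\scal\psi{w_n}$, so that $\|\nabla F(w_n)\|=\mu|o_n|$.

\begin{lemma}\label{l:lin}
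If $\mu$ is small enough in Example~\ref{ex:lin}, there are $c_*>0$ and vectors $h_m\in\HH$, $m\ge1$, such that the iteration started at the origin satisfies
\begin{equation}\label{e:resp}
o_n=-\sum_{k<n}\scal{h_{n-k}}{\epsilon_k},\qquad\|h_m\|\ge c_*m^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
At the point $\vartheta$, with $s=\sin\vartheta$, the iteration reads
\[
\begin{pmatrix}w_{n+1}\\v_{n+1}\end{pmatrix}=T\begin{pmatrix}w_n\\v_n\end{pmatrix}-\mathrm a_n\begin{pmatrix}1\\2s\end{pmatrix},\qquad T=\begin{pmatrix}1&-s\\s&1-2s^2\end{pmatrix},
\]
where $\mathrm a_n=\mu o_n\psi+\epsilon_n$. So $w_n=-\sum_{k<n}P_{n-k}\mathrm a_k$, where $P_m$ is the first entry of $T^{m-1}(1,2s)^\top$. The eigenvalues of $T$ are $\exp(\pm\mathrm i\vartheta)\cos\vartheta$, while $P_1=1$ and $P_2=\cos2\vartheta$. By the Cayley--Hamilton recurrence, $P_m=\cos^{m-2}\vartheta\,\cos m\vartheta$. Put $h_m^0=\psi P_m$ and $g_m=\scal{h_m^0}\psi$. The identity in \eqref{e:resp} then holds with
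\begin{equation}\label{e:renew}
h_m=h_m^0-\mu\sum_{l=1}^{m-1}g_lh_{m-l}.
\end{equation}

Substitute $\vartheta=t/\sqrt m$ in $\|h_m^0\|^2$. Dominated convergence, with $\cos\vartheta\le\exp(-\vartheta^2/2)$, and the Riemann--Lebesgue lemma give $\sqrt m\|h_m^0\|^2\to\psi(0)^2\sqrt\pi/2$. No $h_m^0$ vanishes, so $c_2\le m^{1/4}\|h_m^0\|\le C_2$ for all $m$, with $c_2>0$.

Next, $\exp(\mathrm i\vartheta)\cos\vartheta=(1+\exp(2\mathrm i\vartheta))/2$, and $\psi^2/\cos^2$ is smooth with compact support. Integrating by parts twice,
\[
|g_m|=\Big|2^{-m}\sum_{l=0}^m\binom ml\int\frac{\psi(\vartheta)^2}{\cos^2\vartheta}\cos(2l\vartheta)\,d\vartheta\Big|\le2^{-m}\sum_{l=0}^m\binom ml\frac C{(l+1)(l+2)}\le\frac{4C}{(m+1)(m+2)}.
\]
Thus $\Sigma=\sum_l(2l)^{1/4}|g_l|$ is finite. Since $m\le2l(m-l)$ for $1\le l<m$, \eqref{e:renew} gives
\[
m^{1/4}\|h_m-h_m^0\|\le\mu\Sigma\max_{l<m}l^{1/4}\|h_l\|.
\]
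Take $\mu\Sigma\le c_2/(4C_2)$. By induction $m^{1/4}\|h_m\|\le2C_2$, and then $m^{1/4}\|h_m\|\ge c_2/2$.
\end{proof}

We fix such a $\mu$ and put $f_m=h_m/\|h_m\|$. Below, $(\xi_k)$ are independent uniform random signs.

\begin{proof}[Proof of Theorem~\ref{t:2}(ii) and (iii)]
Take the Hilbert sum of countably many copies of the product of Examples~\ref{ex:lin} and~\ref{ex:nl}. This is an instance of Algorithm~\ref{algo} with $\beta_U=3/4$ and $0\in\Sol$, and its components evolve independently of each other. We take $w_{-1}=w_0$.

(ii): Split the right-hand side of \eqref{e:bound} into four terms: $Rn^{-1/4}$, $\Theta_n(\eta)$, and the parts $j<10$ and $j\ge10$ of $\Psi_n(\sigma)$. It suffices to attain each one separately, up to a constant, in a single copy.

For the first three terms we use \eqref{e:resp}. The point $(R/2)(f_{n+1},2Df_{n+1})$ has norm at most $R$, and it is reached from the origin in one step with the error $-(R/2)f_{n+1}$. Starting there without errors gives $o_n=(R/2)\|h_{n+1}\|$. Starting at the origin, the bias $b_k=-\eta_kf_{n-k}$ gives $o_n\ge c_*\Theta_n(\eta)$. The noise $e_k=\sigma_k\xi_kf_{n-k}$ gives $\E o_n^2\ge c_*^2\sum_{k<n}\sigma_k^2(n-k)^{-1/2}$, which covers the part $j<10$ of $\Psi_n(\sigma)$.

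For the last term, start Example~\ref{ex:nl} at the origin, with noise $(0,e_k)$ and no bias. Its iterates $(t_k,x_k)$ satisfy
\[
t_{k+1}=\tfrac12\chi(x_k-e_k),\qquad x_{k+1}=\tfrac12(\Id+\Phi)(x_k-e_k).
\]
For each $j\ge10$ with $\Lambda_{n,j}\ne\emptyset$, choose a nonempty interval $E_j\subset\Lambda_{n,j}$ of length at most $2^{j-2}$ that carries at least a quarter of $\sum_{k\in\Lambda_{n,j}}\sigma_k^2$. Put $k_j=\min E_j$ and $\ell_j=n-1-k_j$, so that $2^j-1\le\ell_j<2^{j+1}$. Let $\varphi_j\in\ell^2(\ZZ)$ be the normalized indicator of
\[
\{i\in\ZZ:-3L_j/4\le i-1-\ell_j/2<-L_j/4\}.
\]
This set has $L_j/2$ elements. They are all at least $2^{j-2}$, because $3L_j\le2^j$. Let $S$ be the shift $(S\varphi)(i)=\varphi(i+1)$, and let $M=(\Id+S)/2$. For $k\in E_j$, let $e_k$ equal $-\sigma_k\xi_kM^{k-k_j}\varphi_j$ in channel $j$ and zero in the other channels. For all other $k$, let $e_k=0$. Then $\|e_k\|_*\le\sigma_k$.

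For $k\in E_j$, the vector $M^{k-k_j}\varphi_j$ is supported in $\{i\ge1\}$, where $\Phi$ acts as $S$. So at time $k=1+\max E_j$,
\[
x_k^j=X_jM^{k-k_j}\varphi_j,\qquad X_j=\sum_{l\in E_j}\sigma_l\xi_l,
\]
and this vector is supported in $\{i\ge0\}$. Since $\varphi_j\ge0$, induction shows that at all later times $x_k^j$ equals $X_jM^{k-k_j}\varphi_j$ on $\{i\ge0\}$ and $|X_j|M^{k-k_j}\varphi_j$ on $\{i<0\}$. In particular,
\[
(\Phi x_{n-1})^j=|X_j|\,SM^{\ell_j}\varphi_j\quad\text{on }\{i<0\}.
\]
The operator $SM^{\ell_j}$ sends a unit mass at $i$ to the law of $i-1-Z$, where $Z$ is binomial with parameters $(\ell_j,1/2)$. By Chebyshev's inequality, $\PP(|Z-\ell_j/2|>L_j/4)\le4\ell_j/L_j^2\le1/8$. Hence at least $7/8$ of the total mass $(L_j/2)^{1/2}$ of $SM^{\ell_j}\varphi_j$ lies in $[-L_j,-1]$. Since $e_{n-1}=0$, the definition of $G$ gives
\[
t_n\ge\frac{c_0}2\sum_j\frac{|X_j|}{L_j}\cdot\frac34\Big(\frac{L_j}2\Big)^{1/2}\ge c\sum_j2^{-j/4}|X_j|.
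\]
Khintchine's inequality gives $\E|X_j|\ge(\E X_j^2/3)^{1/2}$. So $\E t_n$ is at least a constant times the part $j\ge10$ of $\Psi_n(\sigma)$.

(iii): Sufficiency follows from (i). Conversely, suppose that $\Psi_n(\sigma)+\Theta_n(\eta)\ge2\delta>0$ infinitely often. Any fixed finite set of indices contributes $O(n^{-1/4})$ to this quantity. So there are $0=n_0<n_1<\cdots$ such that $\Psi_{n_i}+\Theta_{n_i}\ge\delta$ even after $\sigma_k$ and $\eta_k$ are set to zero for $k<n_{i-1}$. Start at the origin. During $[n_{i-1},n_i[$, feed into the $i$th copy the errors constructed in (ii) for these truncated sequences, $n=n_i$ and $R=0$. Then $\|Bw_{n_i}\|_2\ge c\delta$ for every $i\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:3}]
We use Example~\ref{ex:lin} and \eqref{e:resp}.

(i): Choose $0=n_0<n_1<\cdots$ such that $H_i=\sum_{m=1}^{n_i-n_{i-1}}1/m\ge i^4$. For $k=n_i-m$ with $1\le m\le n_i-n_{i-1}$, set $e_k=i^{-1/2}(H_im)^{-1/4}\xi'_kf_m$, where the $\xi_k'$ are independent standard Gaussian variables. Then $\sum_k\E\|e_k\|^4=3\sum_ii^{-2}$. The variable $o_{n_i}$ is centered Gaussian, with variance at least $c_*^2H_i^{1/2}/i\ge c_*^2i$. Hence $\PP(\sup_n|o_n|\le M)=0$ for every $M$.

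(ii): Put $\nu_l=2^{l/2}\sigma_{2^l}^2$, and let $\delta>0$ satisfy $\sum_l\exp(-\delta/\nu_l)=+\infty$. Set $e_0=0$ and, for $l\ge1$ and $2^{l-1}\le k<2^l$,
\[
e_k=-c_*2^{-l/4}\sigma_{2^l}\,\xi_k\,\frac{h_{2^l-k}}{\|h_{2^l-k}\|^2}.
\]
Then $\|e_k\|\le\sigma_k$. With $N=2^{l-1}$, the variable $o_{2^l}$ is the sum of a function of the earlier signs and of
\[
X_l=c_*\Big(\frac{\nu_l}{2N}\Big)^{1/2}\sum_{N\le k<2N}\xi_k.
\]
We use the classical lower bound for binomial tails: a sum of $N$ independent signs is at least $t\sqrt N$ with probability at least $c\exp(-Ct^2)$, for $0\le t\le\sqrt N$ and absolute constants $c,C$. For a small enough $\delta'>0$, it gives $\PP(X_l\ge\delta')\ge c\exp(-\delta/\nu_l)$ for all $l$ with $\nu_l\ge2^{-l}$. The other indices contribute a finite amount to $\sum_l\exp(-\delta/\nu_l)$. So $\sum_l\PP(X_l\ge\delta')=+\infty$. By symmetry of $X_l$, the conditional probability of $|o_{2^l}|\ge\delta'$ given the earlier signs is at least $\PP(X_l\ge\delta')$. L\'evy's conditional Borel--Cantelli lemma shows that a.s.\ $|o_{2^l}|\ge\delta'$ infinitely often.

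(iii): With the blocks of (i), the sequence $\eta_{n_i-m}=i^{-1}(H_im)^{-3/4}$ satisfies $\sum_k\eta_k^{4/3}=\sum_ii^{-4/3}$ and $\Theta_{n_i}(\eta)\ge H_i^{1/4}/i\ge1$. Now let $\eta$ be any sequence with $\Theta_n(\eta)\not\to0$. As in the previous proof, there are $\delta>0$ and new times $0=n_0<n_1<\cdots$ such that $\sum_{n_{i-1}\le k<n_i}\eta_k(n_i-k)^{-1/4}\ge\delta$. On the $i$th block, set $b_k=\pm\eta_kf_{n_i-k}$ with one common sign. Choose this sign so that the block and the earlier errors contribute to $o_{n_i}$ with the same sign. Then $|o_{n_i}|\ge c_*\delta$ for every $i\ge1$.
\end{proof}

\end{document}
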